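# What a state must remember: nearly tight memory bounds for PDFA merge tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Streaming learners for probabilistic deterministic finite automata (PDFA) replace the futures observed at a state by a sketch, so that merges can be tested, undone and tested again without the data. We determine how large such a summary must be, up to polylogarithmic factors. Futures are drawn i.i.d. from arbitrary distributions on $k$ strings, and shared randomness is free. The test separates equality from $L_1$ distance $\epsilon$. We assume that $k$ is large, that $\epsilon$ is below an absolute constant, and that the samples exceed the memory-unconstrained requirement by a constant factor.

A state with $n$ samples, to be compared later with a state with $m$ samples, needs $\tilde\Theta(1+k^2/(\epsilon^4m^2))$ bits if $n\ge m$. This remains true if its distribution is known exactly. It needs $\tilde\Theta(k^2/(\epsilon^4nm))$ bits if $n\le m\le k$. Hence the Count-Min-Sketch is nearly optimal when both states are summarised. For sample sizes up to $k$, however, any such pair of summaries loses to a one-pass test that reads the smaller state first, by the ratio of the sample sizes up to logarithms.

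For prefix distance $\mu$ and lookahead $F$, undoing merges by subtraction has a price. An additive sketch of $w$ bits needs $\Omega(F/(w\mu^2))$ samples, which is nearly attained for sizes from logarithmic up to $F$. For constant $\mu$, a non-additive summary needs only $O(\log F)$ bits and $O(1)$ samples.

**Keywords:** State machine learning, State merging, Streaming data, Sketches, Closeness testing

## 1. Introduction

A state-merging learner repeatedly asks whether two states have the same distribution of futures. On a stream it must answer from whatever it chose to remember. Baumgartner and Verwer (2026) give every state Count-Min-Sketches of its futures. These can be added and subtracted, so their learner can retract a merge and decide it again later.

Their work raises three questions about this design. They propose to compare sketches cell by cell, but could another summary be much smaller? They find that an earlier test performs poorly when one state has far more samples than the other, but can a summary profit from the surplus at all? Finally, their main test takes time exponential in the lookahead, so how much of that cost does undoing require?

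We answer the first two questions for the $L_1$ distance. Let there be $k$ possible futures, and let the states have $s\le t$ samples. Under the assumptions of Section 3, including the sample condition (1), we obtain the following bounds.

| What is summarised | Bits necessary and sufficient, up to polylogarithmic factors |
|---|---|
| Both states, or only the larger one (any $t$, even $t=\infty$) | $1+k^2/(\epsilon^4s^2)$ |
| Only the smaller state ($t\le k$) | $k^2/(\epsilon^4st)$ |

Our main result is the lower bound in the first row. It allows an encoder that knows the distribution exactly and has unlimited computation. Even this encoder cannot substantially improve on hashing futures into cells and counting them. Encoding $N$ states jointly costs $N$ times as much.

The second row is attained by a one-pass algorithm whose entire memory obeys the bound. It reads the small state first and then uses fresh data from the large state. For constant $\epsilon$, $s=k^{2/3}$ and $t=k$, it uses about $k^{1/3}$ bits, whereas a summary of the large state needs about $k^{2/3}$. Red-blue learners typically compare old, large states with young, small ones. Deciding such merges from stored sketches is the expensive direction.

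We answer the third question for the prefix distance used in PAC analyses of PDFA. For additive sketches, the product of sketch size and sample size must grow linearly with the lookahead, and nearly linear growth suffices.

## 2. Related Work

State merging with statistical tests goes back to Alergia (Carrasco and Oncina, 1994), and the red-blue framework to Lang et al. (1998). Clark and Thollard (2004) and Palmer and Goldberg (2007) prove PAC bounds for distinguishable PDFA. Balle et al. (2014) do so on streams, with sketches that do not support subtraction. Baumgartner and Verwer (2026) obtain subtraction from the sketch of Cormode and Muthukrishnan (2005). These works give no lower bounds on the size of a summary.

A merge test is a closeness test. Without memory limits, its sample complexity is known for equal sample sizes (Chan et al., 2014) and unequal ones (Bhattacharya and Valiant, 2015; Diakonikolas and Kane, 2016). For equal sizes, Diakonikolas et al. (2019) and Canonne and Yang (2024) obtain the upper bound in our first row by hashing. Theorem 1 is their argument with a different final test.

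The closest lower bound is due to Andoni et al. (2019). If two parties hold $s$ samples each and $\epsilon$ is constant, closeness testing takes $\tilde\Theta(1+k^2/s^2)$ bits of communication. Their bound does not cover a party with more samples, or one that knows its distribution. Our second row shows that the distinction matters: additional samples can reduce communication polynomially.

Several of our tools are borrowed. Algorithm 1 combines the flattening of Diakonikolas and Kane (2016) with subsampling of the domain, a combination used for distributed testing by Diakonikolas et al. (2019). Lemma 1 uses tensorised strong data processing (Ahlswede and Gács, 1976), and its removal of common correlation is inspired by Hadar et al. (2019). Moment matching for Poisson mixtures follows Valiant (2011) and Wu and Yang (2016). The new ingredient is a chain of swaps across all probability scales, which defeats an encoder that knows every probability. The prefix sketch uses the random signs of Alon et al. (1999), and its lower bound uses the chain-rule argument familiar from augmented indexing.

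## 3. Background

Each state of a PDFA over an alphabet $\Sigma$ defines a distribution on its next $F$ symbols, padded with a final symbol if necessary. We call these strings *futures*, and write $\Omega$ for the set of $k$ possible futures. Every distribution on $\Omega$ occurs at the root of a tree-shaped PDFA.

**Definition 1 (Merge scheme).** An encoder receives $n$ i.i.d. futures from a *stored* state with distribution $p$ and outputs a summary of $w$ bits. The case $n=\infty$ means that it receives $p$ itself. A tester receives the summary and $m$ i.i.d. futures from a *new* state with distribution $q$. With probability at least $2/3$, it must accept if $p=q$ and reject if $\|p-q\|_1\ge\epsilon$. Both have free access to shared randomness that is independent of the data.

**Definition 2 (Additive sketch).** A summary is *additive* if it equals $\sum_i\phi(x_i)$, where $x_i$ are the samples and $\phi$ is a shared random map into an abelian group. It has size $w$ if sums of at most $n$ terms take at most $2^w$ values. Merging and undoing are addition and subtraction.

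Put $s=\min(n,m)$ and $t=\max(n,m)$. In the $L_1$ results we assume $k\ge k_0$ and $0<\epsilon\le\epsilon_0$, for absolute constants $k_0,\epsilon_0$. The upper bounds also assume

$$s\ \ge\ C\max\{\sqrt k,\ k/\sqrt t\}/\epsilon^2 \tag{1}$$

for a large constant $C$. Up to that constant, (1) is necessary even with unlimited memory. We use two published results.

**Fact 1** (Diakonikolas and Kane, 2016). On any domain of size $k\ge2$, samples of sizes $s\le t$ satisfying (1) suffice to separate $p=q$ from $\|p-q\|_1\ge\epsilon$ with probability $2/3$.

**Fact 2** (Acharya et al., 2020, Theorem 5). There are constants $c_1,c_2>0$ with the following property. For $2\le k'\le k$ there is a random map $h:\Omega\to[k']$ such that, for all $p,q$, the image distributions are at $L_1$ distance at least $c_1\sqrt{k'/k}\,\|p-q\|_1$ with probability at least $c_2$.

For a signed measure $u$ we write $u=u^+-u^-$ and $|u|=u^++u^-$. Inequalities between measures are pointwise. Total variation distance is denoted by $\mathrm{TV}$, and information is measured in nats.

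## 4. Methodology

### 4.1 Merge heuristics

**Count-Min rows.** For the $L_1$ distance, each state keeps a constant number of rows of $k'$ counters. Each row counts futures under its own map from Fact 2. We compare corresponding rows with the test of Fact 1 and reject if any row rejects. No future is ever retrieved from the sketch.

**Signed prefix counters.** For the prefix distance, divide the lengths $1,\dots,F$ into $B$ blocks of at most $\lceil F/B\rceil$ lengths. Each row assigns an independent random sign to every prefix and has one counter per block. Inserting a future adds the sign of each of its prefixes to the counter for that prefix's length. We divide the counters by the sample size, and reject if two corresponding cells differ by at least $\mu/2$.

Both summaries are additive.

### 4.2 Streaming the small state first

Suppose that $n\le m\le k$. The next algorithm uses the surplus of the large state only to reduce the weight of frequent futures, which cause most of the noise. A *batch of mean $a$* is a fresh sample of size $\mathrm{Poisson}(a)$. We first divide $n$ and $m$ by a large constant, so that all batches fit within the available samples with probability $0.99$.

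**Algorithm 1.** Set $\rho=C_1k^2/(\epsilon^4n^2m)$ for a large constant $C_1$, and $\tau=\epsilon^2/(4800k)$. Let $h(x)$, $x\in\Omega$, be shared independent Bernoulli$(\rho)$ variables. The table holds only futures with a nonzero recorded count.

1. Read a batch of mean $\rho n$ from $p$, and record its counts $A_x$. Call $x$ *tracked* if $h(x)+A_x>0$.
2. Read batches of means $(1-\rho)n$, $n$ and $n$ from $p$. Record their counts $A'_x,B_x,B'_x$ for tracked $x$. The table is now the summary.
3. Read two batches of mean $n$ from $q$. Record their counts $C_x,C'_x$ for tracked $x$.
4. Read a batch of mean $m$ from $q$. Record its counts $E_x$ only for futures already in the table.
5. With $U_x=A_x+A'_x$, compute
$$W_x=\frac{h(x)+A_x}{\rho(1+U_x)(1+U_x+E_x)},\qquad T=\sum_xW_x\frac{(B_x-C_x)(B'_x-C'_x)}{n^2}.$$
Reject if $T\ge\tau/2$.

Futures outside the table contribute zero to $T$. Condition (1) ensures $\rho\le1$.

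## 5. Analysis

We first analyse the two $L_1$ methods. We then bound what an arbitrary summary can reveal, construct the hard states, and derive the matching lower bounds. The prefix distance comes last.

### 5.1 Analysis of the summaries

**Theorem 1.** Under (1), Count-Min rows with $O(1+k^2/(\epsilon^4s^2))$ counters per state decide the $L_1$ merge test from the two sketches alone. Counters of $O(\log(k/\epsilon))$ bits suffice.

*Proof.* Take $k'=\max\{2,\lceil C'k^2/(\epsilon^4s^2)\rceil\}$, which is at most $k$ when $C$ is large compared with $C'$. Put $\epsilon'=c_1\epsilon\sqrt{k'/k}$. On $k'$ cells at distance $\epsilon'$, Fact 1 requires $s$ to exceed a constant times
$$\max\left\{\frac{k}{\epsilon^2\sqrt{k'}},\ \frac{k}{\epsilon^2\sqrt t}\right\}.$$
This holds by (1) and the choice of $k'$.

Use enough rows that, for distant $p,q$, one row preserves distance $\epsilon'$ with probability $0.9$. A random ordering of a row's counts is an i.i.d. sample. Majority votes over constantly many parts of this sample make the total testing error at most $0.1$. At most $O(k/\epsilon^2)$ samples of either state need to be used, which bounds the counters. ∎

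**Theorem 2.** If $n\le m\le k$ and (1) holds, Algorithm 1 is a merge scheme. It runs in one pass with $O(k^2\log k/(\epsilon^4nm))$ bits of memory in total.

*Proof.* The expected number of table entries is at most $6\rho n$. Aborting at $600\rho n$ entries adds error at most $0.01$ and gives the memory bound.

For the analysis, define all counts for all $x$. They are independent Poisson variables. Put
$$\Xi_x=\frac{h(x)+A_x}{\rho(1+U_x)},\qquad \Delta_x=p(x)-q(x),\qquad G=\sum_xW_x\Delta_x^2.$$
Given $U$ and $E$, the numerator of $\Xi_x$ is binomial with parameters $1+U_x$ and $\rho$. Thus $\Xi_x\le1/\rho$, its conditional mean is $1$, and its conditional variance is at most $1/(\rho(1+U_x))$. We also use $\mathbb E[1/(1+\mathrm{Poisson}(a))]\le1/a$.

If $p=q$, then $G=0$. If $\|p-q\|_1\ge\epsilon$, the sum $\sum_x\Xi_x\Delta_x^+$ has mean at least $\epsilon/2$. Since $\Delta_x^+\le p(x)$, its variance is at most $1/(\rho n)\le\epsilon^4/C_1$. Also, $\sum_x\Xi_x(1+U_x+E_x)$ has mean $k+n+m\le3k$. The inequalities of Chebyshev, Markov and Cauchy–Schwarz give, with probability $0.98$,
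$$G\ge\frac{(\sum_x\Xi_x\Delta_x^+)^2}{\sum_x\Xi_x(1+U_x+E_x)}\ge\frac{(\epsilon/4)^2}{300k}=\tau.$$

Let $v_x=(p(x)+q(x))/n$ and $V=\sum_xW_x^2v_x^2$. Given $W$, the statistic $T$ has mean $G$ and variance
$$\sum_xW_x^2(v_x^2+2\Delta_x^2v_x)\le V+2G\sqrt V.$$
From $(p(x)+q(x))^2\le8q(x)^2+2\Delta_x^2$ and $W_x\le1/\rho$ we get
$$V\le\frac8{n^2}\sum_xW_x^2q(x)^2+\frac{2G}{\rho n^2}.$$
As $W_x^2\le\Xi_x/(\rho(1+E_x))$, the first term has mean at most $8/(\rho mn^2)=O(\tau^2/C_1)$. The second is $O(G\tau/C_1)$, because $m\le k$.

With probability $0.99$, the conditional variance is therefore $O(C_1^{-1/2})\max(G,\tau)^2$. Chebyshev's inequality then gives $|T-G|<\max(G,\tau)/2$ with probability $0.99$, and the decision is correct. ∎

### 5.2 Bounding what a summary reveals

Let the encoder observe $X$ and the tester observe $Y$, both in countable sets. We describe changes to their joint law that preserve both marginals and are hard to detect.

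**Definition 3 (Swap).** A *swap* consists of signed measures $u$ on the values of $X$ and $v$ on the values of $Y$, each of total mass zero, together with a finite measure $g$ on the values of $X$ and a probability distribution $\nu$ on the values of $Y$. Its *footprint* is $g\otimes\nu+(u\otimes v)^-$. Its *cost* is
$$\Big(\sup_x\frac{|u(x)|}{g(x)}\Big)^2\|v\|_\nu^2,\qquad\text{where }\|v\|_\nu^2=\sum_y\frac{v(y)^2}{\nu(y)}\text{ and }0/0=0.$$

**Lemma 1.** Consider finitely many swaps, each of cost at most $\gamma\le1/4$, whose footprints sum to at most a law $P$. Then $P'=P+\sum_ju_j\otimes v_j$ is a law with the same marginals.

Draw $K$ independent pairs $(X_i,Y_i)$, all from $P$ or all from $P'$. Let $M$ be any randomised function of $X=(X_1,\dots,X_K)$. The two laws of $(M,Y_1,\dots,Y_K)$ are at total variation distance at most $\sqrt{8\gamma\,I(M;X)}$.

*Proof.* Put $A_j^\pm=g_j\otimes\nu_j+(u_j\otimes v_j)^\pm$. For some measure $R\ge0$,
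$$P=R+\sum_jA_j^-,\qquad P'=R+\sum_jA_j^+.$$
Since $u_j$ and $v_j$ have total mass zero, $A_j^+$ and $A_j^-$ have the same marginals. This proves the first claim.

*One component.* Normalise one $A^\pm$ to a probability law. Let $\eta=\sup|u|/g$, and let $a$ be the mass of $v^+$. Given the value $x$, the law of the second coordinate has the form
$$(1-z_x)\nu+z_xv^\pm/a,\qquad z_x\le\eta a\le\eta\|v\|_\nu\le1/2.$$
Each such law is within $\sqrt\gamma$ of $\nu$ in the norm $\|\cdot\|_\nu$. Their average $\bar\nu$ is at least $\nu/2$. Hence any two of them have squared distance at most $8\gamma$ in $\|\cdot\|_{\bar\nu}$.

Suppose $(X_i,Y_i)$ has this law and $U\to X_i\to Y_i$ is a Markov chain. By the triangle inequality, a change of total variation $d$ in the law of $X_i$ changes the law of $Y_i$ by at most $8\gamma d^2$ in $\chi^2$-divergence. Using $\mathrm{KL}\le\chi^2$ and Pinsker's inequality,
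$$I(U;Y_i)\le8\gamma\,\mathbb E\,\mathrm{TV}(P_{X_i|U},P_{X_i})^2\le4\gamma\,I(U;X_i). \tag{2}$$

*All components.* Give pair $i$ a label $L_i$. It is $j$ if the pair was drawn from component $j$, and it is the pair itself if it was drawn from $R$. The laws of $(L,X,M)$ and of $(L,Y)$ are the same under $P$ and $P'$. So is the law $\Pi$ obtained from them by making $M$ and $Y$ independent given $L$.

Given $L$, the pairs are independent. Under either hypothesis, the divergence of $(L,M,Y)$ from $\Pi$ is
$$I(M;Y|L)\le\sum_iI(M,X_{<i};Y_i|L)\le4\gamma\sum_iI(M,X_{<i};X_i|L)=4\gamma I(M;X|L).$$
The first step holds because $Y_{<i}$ can be generated from $(X_{<i},L)$. The second is (2). Moreover, $I(M;X|L)\le I(M;X,L)=I(M;X)$. Pinsker's inequality places both laws within $\sqrt{2\gamma I(M;X)}$ of $\Pi$. ∎

### 5.3 Constructing the hard states

The usual hard instance for closeness testing hides rare futures behind one level of frequent ones. An encoder that knows the distribution can attack it by listing the frequent futures in a random part of the domain. We therefore place mass at every scale, much as Zipf's law does.

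Divide each future into $\ell=\lfloor c/\epsilon^2\rfloor$ *atoms*, for a small constant $c$. For a large constant $C_0$, put
$$K=k\ell,\qquad r=\lceil\ln K\rceil,\qquad\alpha=C_0s/K.$$
Choose $\epsilon_0$ so that $\ell\ge4C_0$. In this subsection we assume $\alpha\le r^{-11}$.

**Types.** Each atom independently receives a type $\theta$, with probability $\pi_\theta$ and weight $\lambda_\theta$. There are two kinds of type.

- The *rungs* $j=0,\dots,J$ have weights $\lambda_j=4^j\alpha$, where $b:=\lambda_J\in(1/64,1/16]$. For $j\ge1$ we set $\pi_j=8^{-j}+4^{-j}/r$.
- The *grid types* have equally spaced weights $z_0<\dots<z_{r^5}$ running from $b/r^2$ to $b$. They share total probability $\alpha/r$ equally.

Rung $0$ takes the remaining probability, so $\pi_0\ge1/2$. Since $J\le r$, the mean weight is at most $4\alpha$. For $j\ge1$ we have $\pi_j\lambda_j\ge\alpha/r$.

**Matching moments.** Define
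$$\Phi(f)=\tfrac1{100}\left(\tfrac12f(0)+\tfrac12f(2\alpha)-f(\alpha)\right).$$
Let $f$ be a polynomial of degree at most $r$ with $|f|\le1$ on the grid. Markov's polynomial inequality says that $\|f'\|\le2r^2\|f\|/a$ on an interval of length $a$. It gives $|f|\le2$ on $[b/r^2,b]$. The extremal property of the Chebyshev polynomial $T_r$ then gives
$$|f|\le2T_r\big(1+2/(r^2-1)\big)\le2e^3\quad\text{on }[0,b].$$
Two further applications of Markov's inequality give $|f''|=O(r^4)$ there, so $|\Phi(f)|=O(\alpha^2r^4)$.

By the Hahn–Banach theorem, $\Phi(f)=\sum_ia_if(z_i)$ for all polynomials of degree at most $r$, with $\sum_i|a_i|\le\kappa=O(\alpha^2r^4)$. As $\Phi(1)=0$, the partial sums $\omega_i=a_0+\dots+a_i$ satisfy
$$\Phi(f)+\sum_{i<r^5}\omega_i\big(f(z_{i+1})-f(z_i)\big)=0,\qquad|\omega_i|\le\kappa. \tag{3}$$

**Hypotheses.** In the state with more samples, called *large*, every atom has the weight of its type. Under $H_0$ the same holds in the *small* state. Under $H_1$ the small state's weights are changed independently, as follows. The stated probabilities are unconditional, so they include the draw of the type.

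- With probability $1/100$, an atom has rung $0$ and its weight becomes $0$ or $2\alpha$ by a fair coin.
- With probability $|\omega_i|$, an atom has a grid type and moves from $z_i$ to $z_{i+1}$ if $\omega_i>0$, or from $z_{i+1}$ to $z_i$ if $\omega_i<0$.

This is possible because $\kappa/\pi_\theta=O(\alpha r^{10})=O(1/r)$ for grid types. By (3), the first $r$ moments of the weight are unchanged. A state's distribution is obtained by summing the weights within each future and normalising.

**Lemma 2.** Under $H_0$ the two distributions are equal. Under $H_1$ they are at $L_1$ distance at least $\epsilon$ with probability $0.95$.

*Proof.* Under $H_1$, the change in an atom's weight has mean zero and variance at most $\alpha^2/100+\kappa/r^5\le\alpha^2$. Let $S_x$ be the total change in future $x$, and $S_x^0$ the part due to rung $0$. Conditioning on everything except the fair coins shows $\mathbb E|S_x|\ge\mathbb E|S_x^0|$. Hölder's inequality gives
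$$\mathbb E|S_x^0|\ge\frac{(\mathbb E(S_x^0)^2)^{3/2}}{(\mathbb E(S_x^0)^4)^{1/2}}=\Omega(\alpha\sqrt\ell).$$

The $S_x$ are independent, with second moments at most $\ell\alpha^2$. With probability $0.95$, we thus have $\sum_x|S_x|=\Omega(k\alpha\sqrt\ell)$ and $|\sum_xS_x|=O(\alpha\sqrt{k\ell})$, and the large state has total weight $Z=O(K\alpha)$. The normalised distributions are then at distance at least
$$\frac{\sum_x|S_x|-|\sum_xS_x|}{Z}=\Omega(1/\sqrt\ell).$$
This is at least $\epsilon$ if $c$ is small enough. ∎

Write $\mathrm{Poi}_\lambda$ for the law of $\min\{\mathrm{Poisson}(\lambda),r\}$. For $0<\lambda\le\lambda'\le b$,
$$\mathrm{Poi}_\lambda\le1.1\,\mathrm{Poi}_{\lambda'},\qquad\mathrm{Poi}_{\lambda'}\le(\lambda'/\lambda)^r\,\mathrm{Poi}_\lambda. \tag{4}$$
At the cap, the second inequality follows by rescaling the integral $\mathrm{Poi}_\lambda(r)=\int_0^\lambda e^{-z}z^{r-1}dz/(r-1)!$.

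Give each atom a count with law $\mathrm{Poi}_\lambda$, where $\lambda$ is its weight in the small state. Let $P_h$ be the joint law of type and count under $H_h$. We call $P_0(\theta,\cdot)=\pi_\theta\mathrm{Poi}_{\lambda_\theta}$ *row $\theta$*. The difference $D_\theta=P_1(\theta,\cdot)-P_0(\theta,\cdot)$ has total mass zero. It vanishes except at rung $0$ and at grid types.

**Lemma 3.** With $\delta_\theta$ denoting a point mass,
$$P_1-P_0=\sum_\theta(\delta_\theta-\delta_J)\otimes D_\theta+\delta_J\otimes\zeta,\qquad\|\zeta\|_1\le K^{-2}. \tag{5}$$
Furthermore:

1. $D_0^-\le\mathrm{Poi}_\alpha/100$.
2. For $j\ge1$, $|D_0|\le\frac1{10}(\alpha/\lambda_j)^2\mathrm{Poi}_{\lambda_j}\le\frac1{10}\pi_j\mathrm{Poi}_{\lambda_j}$.
3. For $j\ge0$, $\|D_0\|^2_{\mathrm{Poi}_{\lambda_j}}=O(\alpha^4/\lambda_j^2)$.
4. For grid types, $|D_\theta|\le O(\alpha r^{10})\,\pi_\theta\mathrm{Poi}_{\lambda_\theta}$.

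*Proof.* Identity (5) holds with $\zeta=\sum_\theta D_\theta$, the difference of the two count marginals. Expand $e^{-\lambda}\lambda^y/y!$ in powers of $\lambda$. Moments of order at most $r$ agree, and those of order $i>r$ differ by at most $b^i$. Hence
$$\|\zeta\|_1\le\sum_{i>r}(2b)^i/i!\le8^{-r}\le K^{-2}.$$

Item 1 is immediate. Items 2 and 3 are preserved by capping, so we may use uncapped counts. The second derivative in $\lambda$ of the Poisson probability at $y$ combines the probabilities at $y-2,y-1,y$ with coefficients $1,-2,1$. With $y'=\max(y-2,0)$, this yields
$$|D_0(y)|\le\frac{\alpha^2}{50}\frac{(2\alpha)^{y'}}{y'!}.$$
For item 2, divide by $e^{-\lambda_j}\lambda_j^y/y!$, and use $2\alpha/\lambda_j\le1/2$ and $y(y-1)2^{2-y}\le3$. For item 3, the terms with $y\ge2$ are at most
$$O(\alpha^4/\lambda_j^2)\,(4\alpha^2/\lambda_j)^{y-2}\,\frac{y(y-1)}{(y-2)!}.$$
They sum to $O(\alpha^4/\lambda_j^2)$, and the terms $y=0,1$ obey the same bound.

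Neighbouring grid weights have ratio at most $1+r^{-3}$. By (4), $|D_\theta|\le O(\kappa)\mathrm{Poi}_{\lambda_\theta}$, which is item 4. ∎

### 5.4 Bounds on summary size

**Theorem 3 (Storing the larger state).** For every $n\le\infty$ and $m\ge1$, a merge scheme has
$$w=\Omega\left(\frac{k^2}{\epsilon^4m^2\log^{22}(k/\epsilon)}\right).$$
Suppose instead that one summary encodes $N$ arbitrary stored states and supports the test for any one of them, specified after encoding. Then the lower bound is multiplied by $N$.

*Proof.* We may take $n=\infty$. We always have $w=\Omega(N)$: if each stored state is one of two point masses, chosen at random, the tester recovers each choice with probability $2/3$, and Fano's inequality applies. Use the construction with $s=m$. The preceding observation settles the case $\alpha>r^{-11}$, so assume $\alpha\le r^{-11}$.

*Reduction.* Let the stored state be the large one. Give the encoder all types $X$, and give the tester all counts $Y$. Include the shared randomness in $M$.

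With probability $0.99$, no count reaches the cap and the counts total at least $m$. Indeed, $Kb^r\le1/K$, and the unchanged atoms of rung $0$ have total weight at least $K\alpha/4=C_0m/4$ with high probability. Randomly ordered Poisson counts form an i.i.d. sample, so the scheme can be run. By Lemma 2, the laws of $(M,Y)$ under $P_0$ and $P_1$ are at distance at least $1/4$.

*Swaps.* We write the sum in (5) as a sum of swaps. The term for rung $0$ telescopes along the rungs. For $0\le j<J$ take
$$u=\delta_j-\delta_{j+1},\quad v=D_0,\quad g=\frac{\pi_{j+1}}{10}(\delta_j+\delta_{j+1}),\quad\nu=\mathrm{Poi}_{\lambda_j}.$$
For each grid type $\theta$ take
$$u=\delta_\theta-\delta_J,\quad v=D_\theta,\quad g=\frac{\pi_\theta}{10}(\delta_\theta+\delta_J),\quad\nu=\mathrm{Poi}_{\lambda_\theta}.$$

We check that the footprints fit under $P_0$. By (4), each product $g\otimes\nu$ of the first kind uses at most a fraction $0.11$ of each of its two rows. Each row meets at most two of them. By items 1 and 2 of Lemma 3, their negative parts together use at most $0.1$ of a row. By item 4, the swaps of the second kind use at most $0.11+O(1/r)$ of each grid row. They use at most the same fraction of row $J$ in total, because the grid has probability $\alpha/r\le\pi_J$. So no row is exhausted.

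By item 3, a swap of the first kind costs
$$O\left(\frac{\alpha^4}{\pi_{j+1}^2\lambda_j^2}\right)=O(\alpha^2r^2).$$
By item 4, one of the second kind costs $O(\alpha^2r^{20})$. Thus Lemma 1 applies to $P=P_0$ with $\gamma=O(\alpha^2r^{20})\le1/4$.

*Conclusion.* By (5), the $K$-fold products of $P'$ and $P_1$ are within $1/K$ of each other. Therefore
$$\frac14\le\sqrt{8\gamma I(M;X)}+\frac1K.$$
This gives $I(M;X)=\Omega(\alpha^{-2}r^{-20})$. Now use $I(M;X)\le w\ln2$, $\alpha=\Theta(m\epsilon^2/k)$ and $r=\Theta(\log(k/\epsilon))$.

For $N$ states, draw independent type vectors $X^{(1)},\dots,X^{(N)}$. The summary is a randomised function of each one, so the information bound holds for each. Independence gives $\sum_iI(M;X^{(i)})\le w\ln2$. ∎

**Theorem 4 (Storing the smaller state).** For $1\le n\le m\le k$, a merge scheme has
$$w=\Omega\left(\frac{k^2}{\epsilon^4nm\log^{22}(k/\epsilon)}\right).$$

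*Proof.* Use the construction with $s=n$, and put $\beta=n/m$. As before, we may assume $\alpha\le r^{-11}$. The encoder now sees the counts of the small state. For an atom of type $\theta$, the tester sees an independent count with the uncapped law $Q_\theta=\mathrm{Poisson}(\lambda_\theta/\beta)$. Both have enough samples with probability $0.99$, so the same reduction applies.

Under $H_0$, their observations have law $\sum_\theta\pi_\theta\mathrm{Poi}_{\lambda_\theta}\otimes Q_\theta$. We again call its summands rows. By (5), the change under $H_1$ is $\sum_\theta D_\theta\otimes(Q_\theta-Q_J)$, up to an error of $K^{-2}$. The negative part of a term is at most
$$D_\theta^-\otimes Q_\theta+D_\theta^+\otimes Q_J.$$
By Lemma 3, these negative parts use at most $0.1+O(1/r)$ of any row.

For a grid type take
$$u=D_\theta,\quad v=Q_\theta-Q_J,\quad g=\frac{\pi_\theta}5\mathrm{Poi}_{\lambda_\theta},\quad\nu=\frac{Q_\theta+Q_J}2.$$
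These products use at most $0.11$ of any row in total. Since $\|v\|_\nu\le2$, each swap costs $O(\alpha^2r^{20})$.

It remains to treat rung $0$. Let $i$ be the largest rung with $\lambda_i\le\beta$. From $m\le k$ and $\ell\ge4C_0$ we get $4\alpha\le\beta$, so $i\ge1$. Also $\lambda_i\ge\beta/64$, and $Q_0\le eQ_i$ because $\lambda_i/\beta\le1$. Take
$$u=D_0,\quad v=Q_0-Q_J,\quad g=\frac{\lambda_i+b}{\alpha r}|D_0|,\quad\nu=\frac{\lambda_iQ_i+bQ_J}{\lambda_i+b}.$$
For $j\in\{i,J\}$, item 2 and $\pi_j\lambda_j\ge\alpha/r$ give
$$\frac{\lambda_j}{\alpha r}|D_0|\le\frac{\pi_j}{10}\mathrm{Poi}_{\lambda_j}.$$
So $g\otimes\nu$ uses at most $0.2$ of any row, and all footprints fit.

This last swap has $\sup|u|/g=O(\alpha r)$ and $\|v\|_\nu^2=O(1/\beta)$. Its cost is $O(\alpha^2r^2/\beta)$, which is below $1/4$ because $\beta\ge4\alpha$. Lemma 1 now gives $w=\Omega(\beta\alpha^{-2}r^{-20})$. Finally, $\alpha^2/\beta=\Theta(nm\epsilon^4/k^2)$. ∎

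**Corollary 1.** Assume (1). If both states are summarised, the optimal summary size is $\tilde\Theta(1+k^2/(\epsilon^4s^2))$, and an additive sketch attains it. If also $t\le k$, this exceeds the total memory of Algorithm 1 by a factor $t/s$, up to polylogarithmic factors.

*Proof.* A tester with the smaller state's samples can compute that state's summary. So Theorem 3 applies to the summary of the larger state. Combine it with Theorems 1 and 2. ∎

### 5.5 The cost of undoing under the prefix distance

Now let futures range over $\Sigma^F$, with $|\Sigma|\ge2$ and $F\ge2$. Replace the rejection condition in Definition 1 by
$$\max_{|u|\le F}|p(u\Sigma^*)-q(u\Sigma^*)|\ge\mu,\qquad0<\mu\le1/2.$$

**Theorem 5.**

1. Let $1\le B\le F$ and $0<\delta<1/2$. Signed prefix counters with $d=\lceil\log_2(2/\delta)\rceil$ rows decide the test with error at most $\delta$, provided $s\ge C(F/B)\mu^{-2}\log^2(2B/\delta)$. An insertion uses $dF$ sign evaluations. Testing, merging and undoing use $O(dB)$ arithmetic operations.
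2. Every scheme with an additive summary of size $w$ has $nw\ge F/(25\mu^2)$. This holds even if the tester knows $q$, and both distributions are generated by chains of $F+1$ states.
3. There is a non-additive scheme with $n,m=O(\mu^{-8})$ and $w=O(\mu^{-2}(\log F+\log^2(1/\mu)))$.

*Proof.* (1) For one block, the indicator vector of a future's prefixes has Euclidean norm $O(\sqrt{F/B})$. Put $\Lambda=\log(2B/\delta)$. By a second-moment bound and McDiarmid's inequality, the empirical means of these vectors have error $O(\sqrt{F\Lambda/(Bs)})$, for all blocks and both states, with probability $1-\delta/4$. Given the samples, apply Hoeffding's inequality to the signs. Except with further probability $\delta/4$, every normalised counter is within $O(\Lambda\sqrt{F/(Bs)})<\mu/4$ of its population value.

If $p=q$, the population values agree. Otherwise, fix a prefix whose probabilities differ by at least $\mu$. Flipping its sign changes the population difference in its cell by at least $2\mu$. Each row thus has a cell with population difference at least $\mu$ in absolute value, with probability at least $1/2$. All rows fail to have one with probability at most $\delta/2$.

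(2) Choose $j\in[F]$ and $u\in\{0,1\}^{j-1}$ uniformly, and reveal both. Let $q$ emit $u$ followed by uniform bits. Either $p=q$, or $p$ differs in that bit $j$ equals $1$ with probability $1/2+\mu$.

Encode that bit as $\sigma=\pm1$. The likelihood ratio of $\phi(X)$ is $1+2\mu\,\mathbb E_q[\sigma\mid\phi(X)]$. By Pinsker's inequality, its $\chi^2$-divergence is at most $8\mu^2I_q(\phi(X);\sigma)$. For uniform $X\in\{0,1\}^F$, the average of this information over $j,u,\phi$ is
$$\frac1F\sum_jI(\phi(X);X_j\mid X_{<j},\phi)\le\frac{w\ln2}F.$$
Even the list of all $n$ values $\phi(x_i)$ therefore has average KL-divergence at most $8n\mu^2w\ln2/F$. A correct test requires at least $2/9$.

(3) Let $\hat p_j,\hat q_j$ be the vectors of empirical probabilities of prefixes of length $j$. The inner product $\langle\hat p_j,\hat q_j\rangle$ is the probability that two independent draws agree on their first $j$ symbols. It is nonincreasing in $j$, and so are both squared Euclidean norms.

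The encoder divides $[F]$ into $O(\mu^{-2})$ intervals on which $\|\hat p_j\|_2^2$ varies by at most $\mu^2/16$. It stores their endpoints, and at each endpoint a sketch of $\hat p_j$ with $O(\log(1/\mu))$ random-sign counters. By Alon et al. (1999), the tester can estimate $\|\hat p_j-\hat q_j\|_2$ at all endpoints within a factor $3/2$, with probability $0.9$.

If this distance is at most $z$ at both endpoints of an interval $[i,i']$, then inside the interval
$$\|\hat p_j-\hat q_j\|_2^2\le\|\hat p_i\|_2^2+\|\hat q_i\|_2^2-2\langle\hat p_{i'},\hat q_{i'}\rangle\le\mu^2/8+4z.$$
Prefix sets are intervals in lexicographic order. By the Dvoretzky–Kiefer–Wolfowitz inequality, $O(\mu^{-8})$ samples estimate all their probabilities within $\mu^4/40000$, with probability $0.9$.

If $p=q$, every endpoint distance is then at most $\mu^2/100$. If the states are $\mu$-distinguishable, some length has distance at least $\mu/2$, so some endpoint has distance at least $\mu^2/32$. The estimates separate these cases. ∎

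## 6. Discussion and conclusion

For $L_1$ merge tests, Count-Min rows are nearly the best way to keep one summary per state, provided they are compared with a sample-optimal test. The ability to undo costs at most polylogarithmic factors. The real cost lies in summarising a large state before the small one has been seen, and Algorithm 1 avoids it by waiting for fresh data. For the prefix distance, additivity itself costs a factor nearly linear in the lookahead, but it does not require an exponential test.

These results concern merge tests on independent samples, rather than complete learners. The hard states of Theorems 3 and 4 are trees with about $k$ leaves, so those bounds need not hold when the target is promised to be a much smaller automaton. The bound of Theorem 5 does hold for small automata. We have not optimised the logarithmic factors, and we do not determine the cost of storing only the smaller state when the other has more than $k$ samples.
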